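\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\up}{\overline\theta}
\newcommand{\lo}{\underline\theta}

\begin{document}
\title{The Exact Worst-Case Price of a Stable Non-Refutable Extension: Theory and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong extension replaces a refutable assumption by a non-refutable one, and changes no identified set unless the original assumption is refuted. This paper determines how stable one such extension can be for all linear parameters at once. I assume that observationally equivalent structures can be mixed, that the maintained assumptions are themselves Lipschitz stable, and that the non-refuting distributions form a closed set. For each $\ell\in(0,1]$ I construct an extension whose bounds are averages of ordinary sensitivity bounds. It multiplies each parameter's original Lipschitz constant $L$ by at most $2e^\ell/\ell$. A point identified parameter receives an interval of width at most $4(e^\ell-1)/\ell-2$ times $L$ times the distance from the data to the model. Both bounds have an added term for the parameter's direct dependence on the structure. This curve is the exact frontier in the worst case over models, even among finite models with the total variation metric. Hence the best universal stability factor is $2e$, and no method that preserves point identification of all parameters has a finite one. I apply the method to treatment effects with bounded outcomes and to a binary Roy model.

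\medskip\noindent\textit{JEL---} C12, C13, C18, C51, C52
\end{abstract}

\section{Introduction}

Many identifying assumptions can be contradicted by the data. Instrument independence and monotonicity \citep{IA} imply inequalities between outcome distributions \citep{Kitagawa}. So does self-selection in the Roy model with a monotone instrument \citep{MHM}. If these inequalities fail, every identified set is empty.

\citet{Liao} proposes to deal with this before seeing the data. The researcher replaces the assumption $A$ by a \emph{strong extension} $\tilde A$, which no distribution refutes and which has the same identified sets as $A$ whenever $A$ is not refuted. One such extension serves all parameters. There are many strong extensions, and Liao asks for one whose identified sets are continuous in the distribution of observables (his Property 1). Without continuity, sampling error can produce narrow bounds that are far from the population bounds. His general construction keeps the structures that deviate least from $A$. He gives high-level sufficient conditions for its continuity, and notes that an extension may be continuous for one parameter and not for another.

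Two questions remain. Can a single extension be stable for every parameter that is stable under $A$? If so, how much stability and precision does it cost? I answer both for \emph{linear parameters}: bounded parameters, such as means and probabilities of latent variables, that respect mixing and are Lipschitz in the structure. The conditions are that observationally equivalent structures can be mixed, that the maintained assumptions are Lipschitz stable, and that the distributions compatible with $A$ form a closed set. The assumption $A$ need not be convex or finite dimensional.

First, I give a construction. Let $a$ be the smallest deviation from $A$ needed to explain the data. Compute the usual sensitivity bounds for a deviation of at most $(2e^u-1)a$, and average them over $u\in(0,\ell]$, where $0<\ell\le1$. These averages are the sharp bounds of one strong extension, which does not depend on the parameter. Every linear parameter whose bounds are continuous under $A$ has continuous bounds everywhere. Put
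\begin{equation}\label{eq:frontier}
\Lambda(\ell)=\frac{2e^\ell}{\ell},\qquad w(\ell)=\frac{4(e^\ell-1)}{\ell}-2 .
\end{equation}
Bounds with Lipschitz constant $L$ under $A$ have constant at most $\Lambda(\ell)L$ under the extension. If $A$ point identifies the parameter, its interval has width at most $w(\ell)La$. Both statements hold up to a term proportional to the parameter's Lipschitz constant in the structure. Other concave moduli of continuity are preserved in the same way.

Second, I prove that (\ref{eq:frontier}) is the exact frontier of guarantees that hold for all models. The lower bound applies to every strong extension, however it is constructed, and it already holds for finite models with the total variation metric. The best stability factor is therefore $\Lambda(1)=2e$. Keeping only the structures nearest to $A$ corresponds to the end $\ell\to0$ of the frontier, where the width factor is $2$ and the stability factor is infinite. No method with width factor $2$ or less has a finite stability factor. In particular, a general method must give up point identification if it is to be uniformly Lipschitz stable. These are worst-case statements, and a particular model may allow more.

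Third, I turn to inference and to Liao's two applications. Any confidence ball for the data distribution gives intervals that cover all identified sets simultaneously, without a pre-test. In the Imbens--Angrist model with bounded outcomes and instrument probabilities bounded away from zero, their excess length is $O(n^{-1/2})$ for all Lipschitz means, uniformly over distributions. The same holds for the local average treatment effect (LATE) where the lower bound on the complier share stays away from zero. In the Roy model I obtain bounds in closed form.

\paragraph{Related Literature} \citet{MP} and \citet{LKM} salvage a refuted model through its minimal relaxations. \citet{AK} relax moment inequalities by the smallest common amount, and \citet{KM} define a pseudo-true set through the likelihood. \citet{Hounyo} develops uniform inference after a choice among repairs. Those papers fix a target and then identify it or conduct inference on it. I optimize over all strong extensions. Ranges that grow with the observed violation also appear in \citet{RR} and \citet{ACT}. Here such growth is shown to be necessary in the worst case. The bounds that I average are of the kind studied by \citet{CC}, and \citet{Liao24} places a prior on the size of the deviation. My results select a particular distribution for it, scaled by the observed violation.

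One real function can be extended without increasing its Lipschitz constant \citep{McShane}. Separate extensions of different parameters, however, need not come from a common set of structures. The closest mathematical result is the theorem of \citet{Lind} that Lipschitz maps into the closed bounded convex subsets of a Banach space can be extended, with a factor of $8$ in \citet[Chapter 1]{BL}. My construction also fits the data exactly and preserves each parameter's own modulus. To my knowledge the constant $2e$ for this problem and the frontier (\ref{eq:frontier}) are new. Two devices are borrowed. Log-uniform scales are standard in randomized online bidding \citep{CKNY}, and the lower bound uses the graph covers of \citet{AGS}.

Section 2 presents the theory. Section 3 treats instrumental variables and Section 4 treats sector choice. All proofs are in the appendices.

\subsubsection*{Notations}
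I write $X$ for the observed variables, $F$ for their distribution, $\epsilon$ for the primitive variables and $s$ for a structure. The distance from a point to a set is the infimum over the set. Given a bounded ground metric, the Wasserstein distance between two distributions is the infimum of the expected distance over their couplings. Total variation (TV) is the case of the discrete ground metric.

\section{A Theory of Stable Extensions}

\subsection{Structures, Parameters and Metrics}

The variables $\epsilon$ and $X=\varphi(\epsilon)$ take values in standard Borel spaces. A structure $s$ is a distribution of $\epsilon$, and $F^s$ is the implied distribution of $X$. Structural coefficients and the outcome of any selection rule can be included in $\epsilon$, so incomplete models enter through their completions.

The universe $\cS$ is the set of structures satisfying the assumptions that the researcher maintains in all cases, and $\cF=\{F^s:s\in\cS\}$. For $B\subseteq\cS$ write $B(F)=\{s\in B:F^s=F\}$. The distributions that do not refute an assumption $A\subseteq\cS$ form the set $\cF_A=\{F:A(F)\ne\varnothing\}$. In this setting Liao's definition takes the following form.

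\begin{definition}
A set $\tilde A\subseteq\cS$ is a strong extension of $A$ if $\tilde A(F)\neq\varnothing$ for all $F\in\cF$, and $\tilde A(F)=A(F)$ for all $F\in\cF_A$.
\end{definition}

Let $d$ be a metric on $\cF$ and $\rho$ a pseudometric on $\cS$. A \emph{model} is a tuple $(\cS,A,d,\rho)$ that satisfies the next assumption.

\begin{assumption}\label{as:main}
(i) Each $\cS(F)$ is closed under countable mixtures. (ii) $\rho(s,\cS(F))=d(F^s,F)$ for all $s\in\cS$ and $F\in\cF$. (iii) $\cF_A$ is nonempty and closed in $\cF$.
\end{assumption}

Condition (ii) says that a change in the data can be absorbed by a change of the same size in any structure. It does not involve $A$. The following lemma gives three ways to obtain it.

\begin{lem}\label{lem:metrics}
\begin{enumerate}
\item Let $\cS$ contain every $s$ with $F^s\in\cF$. Let $\rho,d$ be the Wasserstein distances of bounded measurable ground metrics $\rho_0,d_0$ for which $\varphi$ is $1$-Lipschitz. Suppose that a measurable map $\chi$ satisfies $\varphi(\chi(\epsilon,x))=x$ and $\rho_0(\epsilon,\chi(\epsilon,x))\le d_0(\varphi(\epsilon),x)$. Then (i) and (ii) hold. This covers TV whenever $\varphi$ has a measurable right inverse.
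\item If $F\mapsto\cS(F)$ is $K$-Lipschitz from $d$ to the Hausdorff distance of a pseudometric $\rho'$, with $K>0$, then (ii) holds for $\rho(s,s')=\max\{\rho'(s,s')/K,\ d(F^s,F^{s'})\}$.
\item Assume (i). Let $\mathcal H$ be a convex symmetric class of bounded measurable functions that is compact in the supremum norm. If $F\mapsto\sup_{s\in\cS(F)}E_sh$ is $K$-Lipschitz for each $h\in\mathcal H$, then part 2 applies with $\rho'(s,s')=\sup_{h\in\mathcal H}(E_sh-E_{s'}h)$.
\end{enumerate}
\end{lem}

\begin{definition}
A linear parameter is a bounded function $\theta:\cS\to\mathbb R$ with a finite Lipschitz constant $\kappa_\theta$ in $\rho$, such that $\theta(\sum_i\lambda_is_i)=\sum_i\lambda_i\theta(s_i)$ for countable mixtures within each $\cS(F)$. Its bounds under $B$ are
\[
\lo_B(F)=\inf_{s\in B(F)}\theta(s),\qquad \up_B(F)=\sup_{s\in B(F)}\theta(s).
\]
\end{definition}

Under TV every bounded expectation $E_sh(\epsilon)$ is a linear parameter, with $\kappa_\theta\le\sup h-\inf h$. My results concern the two bounds. When identified sets are closed intervals, continuity of the bounds is Liao's Property 1.

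\subsection{Averaged Deviation Method}

Measure the deviation of a structure by $m(s)=\rho(s,A)$. By Assumption \ref{as:main}(ii), the smallest deviation compatible with $F$ is
\[
a(F)=\inf_{s\in\cS(F)}m(s)=d(F,\cF_A).
\]
It is positive exactly when $F$ refutes $A$. The minimal deviation method keeps the structures with $m(s)=a(F)$. Its bounds can jump.

\begin{example}
Let $\epsilon=(\beta,X)\in\{0,1\}^2$ have an unrestricted distribution, and use TV. Let $A$ consist of the point masses at $(0,0)$ and $(1,1)$, and put $p=Pr(X=1)$. The minimal deviation set for $E[\beta]$ is $[0,p]$ if $p<1/2$ and $[p,1]$ if $p>1/2$.
\end{example}

I instead divide the population into observationally equivalent groups, and allow each group a different multiple of the minimal deviation.

\begin{definition}\label{def:ext}
Fix $\ell\in(0,1]$. The averaged deviation extension $\tilde A_\ell$ has $\tilde A_\ell(F)=A(F)$ for $F\in\cF_A$. For $F\notin\cF_A$, the set $\tilde A_\ell(F)$ consists of the mixtures $\sum_i(|I_i|/\ell)\,s_i$, where $\{I_i\}$ is a countable partition of $(0,\ell]$ into intervals, $s_i\in\cS(F)$, and
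\[
m(s_i)\le(2e^u-1)\,a(F)\quad\text{for all }u\in I_i .
\]
\end{definition}

Write $\lo_\ell,\up_\ell$ for the bounds under $\tilde A_\ell$. For $r>a(F)$ define the sensitivity bound
\[
V(F,r)=\sup\{\theta(s):s\in\cS(F),\ m(s)\le r\}.
\]
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function has modulus $\omega$ if its values at $F$ and $F'$ differ by at most $\omega(d(F,F'))$.

\begin{thm}\label{thm:upper}
Under Assumption \ref{as:main}, $\tilde A_\ell$ is a strong extension of $A$, and every linear parameter $\theta$ has the following properties.
\begin{enumerate}
\item For $F\notin\cF_A$,
\begin{equation}\label{eq:formula}
\up_\ell(F)=\frac1\ell\int_0^\ell V\big(F,(2e^u-1)a(F)\big)\,du .
\end{equation}
The lower bound is obtained by applying this to $-\theta$.
\item If $\lo_A,\up_A$ are continuous on $\cF_A$, then $\lo_\ell,\up_\ell$ are continuous on $\cF$.
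\end{enumerate}
Suppose further that $\lo_A,\up_A$ have modulus $\omega$ on $\cF_A$, and put $\tilde\omega(t)=\omega(t)+\kappa_\theta t$.
\begin{enumerate}\setcounter{enumi}{2}
\item Both $\lo_\ell$ and $\up_\ell$ have modulus $t\mapsto\Lambda(\ell)\,\tilde\omega(t)+\kappa_\theta t$ on $\cF$.
\item For every $F\in\cF$, $\ \up_\ell(F)-\lo_\ell(F)\le\sup_{\cF_A}(\up_A-\lo_A)+\tilde\omega\big(w(\ell)a(F)\big)$.
\item For every $s\in\cS$, the value $\theta(s)$ is within $\tilde\omega(2m(s))$ of $[\lo_\ell(F^s),\up_\ell(F^s)]$.
\end{enumerate}
\end{thm}

The extension depends on neither $\theta$ nor $\omega$. A parameter that is well identified under $A$ therefore stays stable even if other features of the structure are badly identified. The hypothesis in part 2 is necessary, because every strong extension agrees with $A$ on $\cF_A$. Part 5 does not require the true structure to lie in $\tilde A_\ell$. It shows that the bounds are nearly correct whenever $A$ is nearly correct.

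\subsection{The Frontier and the Choice of Extension}

I now compare $\tilde A_\ell$ with all other strong extensions. For the lower bound it suffices to ask for guarantees on point identified parameters.

\begin{definition}\label{def:attain}
A pair $(\Lambda,w)\in[0,\infty)^2$ is attainable for a class of models if there is a constant $C$ such that every model in the class has a strong extension with the following property. If a linear parameter $\theta$ is point identified and $L$-Lipschitz on $\cF_A$ under $A$, then its bounds are $(\Lambda L+C\kappa_\theta)$-Lipschitz on $\cF$, and at each $F$ they are at most $(wL+C\kappa_\theta)\,a(F)$ apart.
\end{definition}

\begin{thm}\label{thm:lower}
A pair $(\Lambda,w)$ is attainable for the class of all models satisfying Assumption \ref{as:main} if and only if
\[
\Lambda\ge\frac{2e^\ell}{\ell}\quad\text{and}\quad w\ge\frac{4(e^\ell-1)}{\ell}-2\qquad\text{for some }\ell\in(0,1].
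\]
The same characterization holds for each of two smaller classes, in which $\epsilon$ takes finitely many values and has an unrestricted distribution:
\begin{enumerate}
\item models in which $d$ and $\rho$ are total variation;
\item models in which $A$ is convex and $d,\rho$ are Wasserstein distances.
\end{enumerate}
\end{thm}

\begin{center}
\begin{tabular}{lccccc}\toprule
$\ell$ & $\to0$ & $0.1$ & $0.25$ & $0.5$ & $1$\\\midrule
Stability factor $\Lambda(\ell)$ & $\infty$ & 22.10 & 10.27 & 6.59 & 5.44\\
Width factor $w(\ell)$ & 2 & 2.21 & 2.54 & 3.19 & 4.87\\\bottomrule
\end{tabular}
\end{center}

\begin{cor}\label{cor:lower}
In each class of Theorem \ref{thm:lower}, no stability factor below $2e$ can be guaranteed, even with no requirement on width. No finite stability factor can be guaranteed by extensions that preserve point identification of all linear parameters, or by the minimal deviation method with $m=\rho(\cdot,A)$.
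\end{cor}

In the models used for the lower bound, each of the parameters involved has, on its own, a point identifying strong extension with stability factor $1$. The loss comes entirely from requiring one set of structures for all of them.

The reason for the constant is the following. Move $F$ steadily toward $\cF_A$ in a model where many distant structures of $A$ are tied for nearest, and where each step eliminates almost all of the current candidates. Weight given to a candidate at distance $H$ must later be moved, at cost $2H$. If it is moved when the remaining distance is $He^{-\ell}$, the cost per unit of progress is $2e^\ell/\ell$. Moving early is expensive because it must be repeated often. Moving late leaves weight on distant structures, which widens the bounds. Appendix A.4 shows that no other schedule does better.

\subsection{Estimation and Inference}

Suppose that an estimator $\hat F$, with values in a metric space containing $\cF$, satisfies $Pr_F(d(\hat F,F)\le r_n)\ge1-\alpha$ for all $F\in\cF$. Define
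\[
CI_n(\theta)=\Big[\inf_{F'}\lo_\ell(F'),\ \sup_{F'}\up_\ell(F')\Big],
\]
where $F'$ ranges over the elements of $\cF$ within $r_n$ of $\hat F$.

\begin{cor}\label{cor:ci}
Let Assumption \ref{as:main} hold. For every $F\in\cF$, with probability at least $1-\alpha$ the following holds for all linear parameters at once. The interval $CI_n(\theta)$ contains $[\lo_\ell(F),\up_\ell(F)]$. If $\lo_A,\up_A$ have modulus $\omega$, it exceeds this set at each end by at most $\Lambda(\ell)\tilde\omega(2r_n)+2\kappa_\theta r_n$.
\end{cor}

The researcher does not need to know $\omega$ or to test $A$.

\section{Application to Treatment Effects}

Let $\epsilon=(Y(0),Y(1),D(0),D(1),Z)$, with outcomes in $[0,1]$ and a binary treatment and instrument. We observe $Z$, $D=D(Z)$ and $Y=Y(D)$, so the exclusion restriction is maintained. The universe contains all distributions with $Pr(Z=1)\in[p_0,1-p_0]$, for a fixed $p_0\in(0,1/2]$. The assumption $A$ states that $D(1)\ge D(0)$ and that $Z$ is independent of the other primitives.

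On both spaces, let two points be at distance $1$ if a binary coordinate differs. Otherwise let their distance be the largest difference between their outcome coordinates. Let $\rho$ and $d$ be the Wasserstein distances, and take $\ell=1$.

\begin{prop}\label{prop:late}
This model satisfies Assumption \ref{as:main}.
\begin{enumerate}
\item For every $1$-Lipschitz $h$, the bounds on $E[h(\epsilon)]$ under $\tilde A_1$ are $74/p_0$-Lipschitz on $\cF$.
\item On the set of $F$ where the lower bound on the complier share is at least $\eta>0$, the bounds on $LATE=E[Y(1)-Y(0)\mid D(1)>D(0)]$ are $148/(p_0\eta)$-Lipschitz.
\item For an i.i.d.\ sample, Corollary \ref{cor:ci} applies with the empirical distribution and $r_n=\big(4+\sqrt{\log(1/\alpha)/2}\big)/\sqrt n$.
\end{enumerate}
\end{prop}

The constants here are not optimized. The proposition covers Lipschitz functions of the joint distribution of potential outcomes, which are only partially identified under $A$. The interval $CI_n$ can also be formed for LATE. By parts 1 and 2, its excess length on the coverage event is $O(n^{-1/2})$, uniformly over the $F$ whose lower bound on the complier share is at least $2\eta$.

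Liao's minimal defiers extension point identifies LATE. Its asymptotic theory uses smooth densities, a bandwidth, a condition on where the densities cross, and known tail signs. None of these is needed here. In exchange, outcomes are bounded, and the target is in general an interval when $A$ is refuted.

\section{Application to Binary Outcome Sector Choice}

Let $\epsilon=(Y(0),Y(1),D,Z)$ be binary, with $Y=Y(D)$ and $0<Pr(Z=1)<1$. The universe is otherwise unrestricted. As in \citet{Liao}, the assumption $A$ has two parts. Workers choose a best sector, so $Y=\max\{Y(0),Y(1)\}$. Raising $Z$ weakly raises the conditional probability of $Y(0)=Y(1)=1$ and weakly lowers that of $Y(0)=Y(1)=0$.

On both spaces, measure distance by the largest of three numbers: the difference in $Pr(Z=1)$, and the TV distances conditional on $Z=0$ and on $Z=1$. For any expectation, $V(F,r)$ is then the value of a linear program. Put
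\[
\Delta=\max\{Pr(Y=0|Z=1)-Pr(Y=0|Z=0),\,0\},\qquad f=Pr(Y=0,D=0|Z=1).
\]

\begin{prop}\label{prop:roy}
This model satisfies Assumption \ref{as:main}, and $a(F)=\Delta/2$. The bounds on $Pr(Y(1)=1|Z=1)$ under $\tilde A_\ell$ are
\[
Pr(Y=1,D=1|Z=1)\quad\text{and}\quad Pr(Y=1|Z=1)+\frac1\ell\int_0^\ell\min\{(e^u-\tfrac12)\Delta,\ f\}\,du .
\]
\end{prop}

If $\ell=1$ and the cap $f$ does not bind, the correction to the upper bound is $(e-3/2)\Delta\approx1.22\Delta$. Liao's extension, which relaxes only the selection rule, reports a correction of $\Delta$.

\appendix
\section{Proofs in Section 2}

\subsection{Proof of Lemma \ref{lem:metrics}}

1. Condition (i) is immediate. Applying $\varphi$ to a coupling gives $d(F^s,F^{s'})\le\rho(s,s')$. Conversely, take a coupling $(X,X')$ of $F^s$ and $F$, draw $\epsilon$ from its conditional distribution given $X$ under $s$, and put $\epsilon'=\chi(\epsilon,X')$. The distribution of $\epsilon'$ lies in $\cS(F)$, and $E\rho_0(\epsilon,\epsilon')\le Ed_0(X,X')$. This proves (ii). For TV, let $\chi(\epsilon,x)=\epsilon$ when $\varphi(\epsilon)=x$, and use the right inverse otherwise.

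2. For $s'\in\cS(F)$ the second term of the maximum equals $d(F^s,F)$. The infimum of the first term over such $s'$ is no larger.

3. Let $s\in\cS(F)$. The function $E_sh-E_{s'}h$ is affine in each of $h$ and $s'$, and continuous in $h$ on the compact convex set $\mathcal H$. By the minimax theorem,
\[
\inf_{s'\in\cS(F')}\sup_{h\in\mathcal H}(E_sh-E_{s'}h)=\sup_{h\in\mathcal H}\Big(E_sh-\sup_{s'\in\cS(F')}E_{s'}h\Big)\le Kd(F,F').
\]
Exchanging $F$ and $F'$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\kappa=\kappa_\theta$. I use Assumption \ref{as:main}(ii) in two ways. First, $d(F^s,F^{s'})\le\rho(s,s')$. Second, if $d(F^s,F')<\delta$, there is an $s'\in\cS(F')$ with $\rho(s,s')<\delta$, and hence
\begin{equation}\label{eq:repair}
m(s')<m(s)+\delta,\qquad\theta(s)\le\theta(s')+\kappa\delta .
\end{equation}
Define $V_0(F)=\inf_{r>a(F)}V(F,r)$ if $a(F)>0$, and $V_0(F)=\up_A(F)$ if $a(F)=0$. In both cases $V(F,r)\ge V_0(F)$ for all $r>a(F)$.

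\begin{lem}\label{lem:osc}
If $\up_A$ has modulus $\omega$, then $\theta(s)\le V_0(F)+\tilde\omega(m(s)+a(F))$ for every $s\in\cS(F)$.
\end{lem}
\begin{proof}
Put $a=a(F)$ and let $\xi>0$. Choose $s_1\in A$ with $\rho(s,s_1)<m(s)+\xi$. Choose $F^*\in\cF_A$ with $d(F,F^*)<a+\xi$, taking $F^*=F$ if $a=0$. Then $d(F^{s_1},F^*)<m(s)+a+2\xi$, so
\[
\theta(s)\le\kappa(m(s)+\xi)+\up_A(F^*)+\omega(m(s)+a+2\xi).
\]
If $a=0$, then $\up_A(F^*)=V_0(F)$. If $a>0$, applying (\ref{eq:repair}) to each element of $A(F^*)$ gives $\up_A(F^*)\le V(F,a+\xi)+\kappa(a+\xi)$. Let $\xi\downarrow0$.
\end{proof}

\paragraph{Step 1. The extension and its bounds.} Let $a=a(F)>0$. Take a partition of $(0,\ell]$ into intervals $I_i$ with positive left endpoints $u_i$. The condition on $s_i$ is then $m(s_i)\le(2e^{u_i}-1)a$. This bound exceeds $a$, so such an $s_i$ exists. The mixture lies in $\cS(F)$ by Assumption \ref{as:main}(i). Thus $\tilde A_\ell$ is a strong extension.

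In any admissible mixture, $\theta(s_i)\le V(F,(2e^u-1)a)$ for $u\in I_i$. This gives ``$\le$'' in (\ref{eq:formula}). Conversely, the $s_i$ can be chosen so that $\theta$ of the mixture is arbitrarily close to $\ell^{-1}\sum_i|I_i|V(F,(2e^{u_i}-1)a)$. The integrand is b[]ounded and monotone, so these sums converge to the integral as the mesh tends to zero. Part 1 follows. From now on it suffices to treat the upper bound.

\paragraph{Step 2. A comparison inequality.} Fix $F,F'\in\cF$ and $\delta>d(F,F')$. Put
\[
a'=a(F'),\qquad b=a'+\delta>a(F),\qquad v(H)=V(F',2H-a')-V_0(F')\ge0\quad(H>a').
\]
If $s\in\cS(F)$ has $m(s)\le(2e^u-1)a(F)$, the structure $s'$ in (\ref{eq:repair}) has
\[
m(s')<(2e^u-1)b+\delta=2be^u-a'.
\]
This includes every $s\in A(F)$ when $F\in\cF_A$. Averaging over $u$ and substituting $H=be^u$ gives
\[
\up_\ell(F)-V_0(F')\le\kappa\delta+\frac1\ell\int_b^{be^\ell}v(H)\frac{dH}H .
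\]
By (\ref{eq:formula}), $\up_\ell(F')-V_0(F')=\ell^{-1}\int_{a'}^{a'e^\ell}v(H)\,dH/H$. This identity also holds when $a'=0$, both sides being zero. Subtract, and use $v\ge0$ and $b>a'$:
\begin{equation}\label{eq:compare}
\up_\ell(F)-\up_\ell(F')\le\kappa\delta+\frac1\ell\int_{\max\{b,\,a'e^\ell\}}^{be^\ell}v(H)\frac{dH}H .
\end{equation}

\paragraph{Step 3. The modulus.} Lemma \ref{lem:osc} gives $v(H)\le\tilde\omega(2H)$. On the range of integration $H\ge b\ge\delta$, so concavity gives $v(H)/H\le2\tilde\omega(\delta)/\delta$. The range has length at most $(b-a')e^\ell=\delta e^\ell$. Hence the right side of (\ref{eq:compare}) is at most $\kappa\delta+(2e^\ell/\ell)\tilde\omega(\delta)$. Let $\delta\downarrow d(F,F')$, and exchange $F$ and $F'$. This proves part 3.

\paragraph{Step 4. Continuity.} Inequality (\ref{eq:compare}) did not use a modulus, and $v\le\sup\theta-\inf\theta$. For $a'>0$ its right side is therefore at most
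\[
\kappa\delta+\ell^{-1}(\sup\theta-\inf\theta)\log(1+\delta/a').
\]
So $\up_\ell$ is locally Lipschitz on the open set $\cF\setminus\cF_A$.

Now let $F_0\in\cF_A$, $F\notin\cF_A$ and $d(F,F_0)<\delta$. Consider any $r$ with $a(F)<r\le(2e-1)a(F)$, so that $r<5\delta$. Each $s\in\cS(F)$ with $m(s)\le r$ is within $5\delta$ of an element of $A$ whose distribution is within $6\delta$ of $F_0$. There is also an $F^*\in\cF_A$ with $d(F,F^*)<\min\{r,\delta\}$, and (\ref{eq:repair}) gives $V(F,r)\ge\up_A(F^*)-\kappa\delta$. Therefore
\[
|V(F,r)-\up_A(F_0)|\le5\kappa\delta+\sup_{F_1\in\cF_A,\ d(F_1,F_0)\le6\delta}|\up_A(F_1)-\up_A(F_0)|.
\]
By (\ref{eq:formula}) the same bound holds for $\up_\ell(F)$. Part 2 follows.

\paragraph{Step 5. Width and accuracy.} Let $W=\sup_{\cF_A}(\up_A-\lo_A)$. Take $s,s'\in\cS(F)$ with deviations at most $r$, and elements of $A$ within $r+\xi$ of them. The distributions of these elements are at most $2r+2\xi$ apart. Letting $\xi\downarrow0$ gives
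\begin{equation}\label{eq:width}
\theta(s)-\theta(s')\le W+\tilde\omega(2r).
\end{equation}
Set $r=(2e^u-1)a(F)$. The average of $2r$ over $u\in(0,\ell]$ is $w(\ell)a(F)$, so Jensen's inequality gives part 4. Part 5 follows from Lemma \ref{lem:osc}, because $V_0\le\up_\ell$ and $a(F^s)\le m(s)$. \qed

\subsection{A Graph for the Lower Bound}

A walk in a graph is \emph{reduced} if it never immediately retraces an edge. Edges have positive lengths, and the girth is the smallest length of a cycle.

\begin{lem}\label{lem:graph}
Let $1=h_0>\dots>h_J>h_{J+1}=0$, let $B\ge2$ be an integer, and let $g>1$. There is a finite graph whose vertex set $\Omega$ is a subset of a cube $\{0,1\}^{\mathcal E}$, and a weighted Hamming metric $\mathsf D$ on that cube, with the following properties.
\begin{enumerate}
\item The vertices lie in layers $0,\dots,J+1$. Edges join consecutive layers $j,j+1$ and have length $h_j-h_{j+1}$. Every vertex has exactly $B$ edges to each adjacent layer.
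\item The ends of a reduced walk of length less than $g$ are at $\mathsf D$-distance equal to that length. Two vertices at $\mathsf D$-distance less than $g$ are joined by exactly one such walk.
\end{enumerate}
\end{lem}
\begin{proof}
Start with one vertex per layer and $B$ parallel edges between consecutive layers. Given a finite connected graph $\Gamma$ with a base vertex $o$, form a new graph $\hat\Gamma$ as follows. Its vertices are the pairs $(v,\sigma)$ such that some walk from $o$ to $v$ uses exactly the edges in $\sigma$ an odd number of times. For each edge $e$ from $v$ to $v'$, join $(v,\sigma)$ to $(v',\sigma\triangle\{e\})$ by an edge of the same length. The graph $\hat\Gamma$ is finite and connected, and it inherits property 1.

A cycle of $\hat\Gamma$ projects to a reduced closed walk of $\Gamma$ that uses each edge an even number of times. The edges of this walk contain a cycle. Hence the operation at least doubles the girth. By iteration we obtain a graph $\Gamma$ with property 1 and girth at least $g$.

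Let $\mathcal E$ be its edge set and $\Omega$ the vertex set of $\hat\Gamma$. The set $\sigma$ determines $v$, since its vertices of odd degree are $\{o\}\triangle\{v\}$. So $\Omega\subseteq\{0,1\}^{\mathcal E}$. Let $\mathsf D(\sigma,\sigma')$ be the total length of $\sigma\triangle\sigma'$.

A reduced walk of length less than $g$ projects to a simple path in $\Gamma$, whose edge set is $\sigma\triangle\sigma'$. This gives the first claim of property 2 and the uniqueness. Conversely, if $\mathsf D(\sigma,\sigma')<g$, then $\sigma\triangle\sigma'$ is a forest whose vertices of odd degree are $\{v\}\triangle\{v'\}$. It is therefore a simple path from $v$ to $v'$, and it lifts to the required walk.
\end{proof}

Let $M$ be the last layer. A vertex $x$ in layer $j$ has $\mathsf D(x,M)=h_j$. Let $\mathcal P(M)$ be the set of distributions on $M$, with the Wasserstein distance $\mathsf W$ of $\mathsf D$.

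\subsection{The Main Lemma}

\begin{lem}\label{lem:main}
Fix $\Lambda>0$ and $\ell\in(0,1)$. Put
\[
c=\frac1{1-\ell},\qquad\lambda=\frac{c-e^\ell}{2e^\ell}>0,\qquad q=q(\Lambda,\ell)=c-\lambda\Lambda,
\]
and suppose $q>1$. For every $\xi>0$ there is a graph as in Lemma \ref{lem:graph} with the following property. Let $\Phi$ assign to each $x\in\Omega$ a nonempty compact subset of $\mathcal P(M)$. Suppose that $\Phi(z)=\{\delta_z\}$ for $z\in M$, and that $\Phi$ is $\Lambda$-Lipschitz from $\mathsf D$ to the Hausdorff distance of $\mathsf W$. Then some $x\notin M$ satisfies
\[
\operatorname{diam}\Phi(x)\ge(4q-2-\xi)\,\mathsf D(x,M).
\]
\end{lem}

\begin{proof}
Let $\tau\in(0,1/2)$ be small, and choose
\[
J=B=\lceil\tau^{-2}\rceil,\qquad h_j=e^{-j\tau}\ \ (j\le J),\qquad R=(\Lambda+1)J,\qquad g>2R+2 .
\]
Constants in $O(\cdot)$ depend only on $\Lambda$ and $\ell$.

\paragraph{Step 1. A random descent.} Draw $x_0$ uniformly from layer $0$. For $j<J$, move from $x_j$ along a uniformly drawn edge to a vertex $x_{j+1}$ of layer $j+1$. Using fixed selection rules, choose $\mu_0\in\Phi(x_0)$ and let $\mu_{j+1}$ be a point of $\Phi(x_{j+1})$ nearest to $\mu_j$. Then $\mu_j$ depends only on the descent up to $x_j$, and
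\begin{equation}\label{eq:speed}
\mathsf W(\mu_j,\mu_{j+1})\le\Lambda(h_j-h_{j+1}).
\end{equation}

Call $z\in M$ \emph{near} if $\mathsf D(x_0,z)\le R$, and \emph{far} otherwise. Some $z_0\in M$ has $\mathsf D(x_j,z_0)=h_j$ and $\mathsf D(x_0,z_0)=1$. Since $\Phi(z_0)=\{\delta_{z_0}\}$, we have $\mathsf W(\mu_j,\delta_{z_0})\le\Lambda$. Markov's inequality gives
\[
\mu_j(\text{far})\le(\Lambda+1)/R\le\tau^2 .
\]

For near $z$, let $k(z)\in\{0,\dots,J\}$ be the number of initial edges that the descent shares with the short reduced walk from $x_0$ to $z$. For near $z,z'$,
\begin{equation}\label{eq:sep}
k(z)<k(z')\quad\Longrightarrow\quad\mathsf D(z,z')\ge2h_{k(z)}.
\end{equation}
Indeed, the two walks separate at $x_{k(z)}$. Their remaining parts each have length at least $h_{k(z)}$, and together they form a reduced walk of length at most $2R<g$.

For $j<J$, let $\beta_j$ be the $\mu_j$-mass of the points that are far or have $k(z)>j$. Given the descent up to $x_j$, a near point can have $k(z)>j$ for at most one choice of the next edge. Hence $E\beta_j\le\tau^2+1/B\le2\tau^2$.

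\paragraph{Step 2. A potential function.} For $y\ge0$ define $\psi(y)=\int_0^y\max\{c-e^t,0\}\,dt$. This function is nondecreasing and concave, with $0\le\psi\le c^2$. Because $c(1-\ell)=1$, we have $\psi(\ell)=\psi'(\ell)=c-e^\ell$. Concavity then gives
\begin{equation}\label{eq:psi}
\psi(y)\le(c-e^\ell)(1+y-\ell)\le2\lambda e^y .
\end{equation}
Put $y_j(z)=\tau\max\{j-k(z),0\}$ for near $z$, and $y_j(z)=0$ for far $z$. This function depends only on the descent up to $x_j$. Define
\[
\Psi_j=\int\psi(y_j)\,d\mu_j,\qquad Z_j=\int\min\{c,e^{y_j}\}\,d\mu_j .
\]
For $j<J$, write
\[
\Psi_{j+1}-\Psi_j=\int[\psi(y_{j+1})-\psi(y_j)]\,d\mu_j+\int\psi(y_{j+1})\,d(\mu_{j+1}-\mu_j).
\]

Consider the first integral. If $z$ is near and $k(z)\le j$, then $y_{j+1}(z)=y_j(z)+\tau$, and the integrand is at least $\tau(c-e^\tau\min\{c,e^{y_j(z)}\})$. At other points it is zero. So the first integral is at least $\tau(c-e^\tau Z_j)-\tau c\beta_j$.

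For the second integral, let $z,z'$ be near with $y_{j+1}(z)>y_{j+1}(z')$. Then $k(z)<k(z')$ and $e^{y_{j+1}(z)}=h_{k(z)}/h_{j+1}$. By (\ref{eq:psi}) and (\ref{eq:sep}),
\[
\psi(y_{j+1}(z))-\psi(y_{j+1}(z'))\le\frac{2\lambda h_{k(z)}}{h_{j+1}}\le\frac{\lambda\,\mathsf D(z,z')}{h_{j+1}} .
\]
Take an optimal coupling of $\mu_j$ and $\mu_{j+1}$. Pairs containing a far point have mass at most $2\tau^2$. By (\ref{eq:speed}), the second integral is at least $-\lambda\Lambda(e^\tau-1)-2c^2\tau^2$.

Taking expectations gives
\[
E\Psi_{j+1}-E\Psi_j\ge\tau(q-EZ_j)-O(\tau^2).
\]
Sum over $j<J$. Since $\Psi_0=0$, $\Psi_J\le c^2$ and $J\tau\ge1/\tau$, some $j<J$ satisfies
\begin{equation}\label{eq:Z}
EZ_j\ge q-O(\tau).
\end{equation}
As $Z_0=1<q$, this index is positive for small $\tau$. Fix it.

\paragraph{Step 3. Most of the mass lies behind $x_j$.} Say that $z$ is \emph{behind} if it is near and $k(z)<j$. From such a point, walk back to $x_{k(z)}$ and then follow the descent to $x_j$. This is a reduced walk of length at most $R+1$, and it ends with the edge from $x_{j-1}$. Hence
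\begin{equation}\label{eq:behind}
\mathsf D(z,x_j)\ge2h_{k(z)}-h_j=h_j\big(2e^{y_j(z)}-1\big).
\end{equation}
Let $\gamma$ be the $\mu_j$-mass of the points that are not behind. Their $\mu_{j-1}$-mass is $\beta_{j-1}$. By (\ref{eq:sep}), a point that is behind is at distance at least $2h_{j-1}$ from every near point that is not. So (\ref{eq:speed}) gives
\[
\gamma\le\beta_{j-1}+\tau^2+\frac{\Lambda(h_{j-1}-h_j)}{2h_{j-1}},\qquad\text{and}\qquad E\gamma=O(\tau).
\]

\paragraph{Step 4. Two descents to the same vertex.} Conditionally on $x_j$, draw an independent copy of the descent up to $x_j$. Mark its quantities with primes. Both $\mu_j$ and $\mu_j'$ belong to $\Phi(x_j)$.

All descents with $j$ steps are equally likely, and each of the $B$ edges from layer $j-1$ into $x_j$ ends exactly $B^{j-1}$ of them. The two descents therefore arrive by different edges with probability $1-1/B$.

Suppose that they do. Let $z$ be behind for the first descent and $z'$ behind for the second. Their walks to $x_j$ join into a reduced walk of length at most $2R+2<g$, so $\mathsf D(z,z')=\mathsf D(z,x_j)+\mathsf D(z',x_j)$. Every coupling of $\mu_j$ and $\mu_j'$ gives such pairs mass at least $1-\gamma-\gamma'$. By (\ref{eq:behind}),
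\[
\mathsf W(\mu_j,\mu_j')\ge h_j\big[(2Z_j-1)+(2Z_j'-1)-4c(\gamma+\gamma')\big].
\]
The bracket never exceeds $4c$, so the event of a common last edge costs at most $4c/B$ in expectation. With (\ref{eq:Z}) we obtain
\[
E\operatorname{diam}\Phi(x_j)\ge h_j\big(4q-2-O(\tau)\big).
\]
Since $\mathsf D(x_j,M)=h_j$, a small enough $\tau$ proves the lemma.
\end{proof}

\subsection{Main Proof of Theorem \ref{thm:lower}}

Sufficiency is Theorem \ref{thm:upper}(3)--(4) with $\omega(t)=Lt$. For necessity, let $(\Lambda,w)$ be attainable with constant $C$ for one of the two smaller classes. Take any $\ell\in(0,1)$ with $q(\Lambda,\ell)>1$, and $\xi>0$ so small that $q(\Lambda+\xi,\ell)>1$. Take the graph that Lemma \ref{lem:main} provides for $\Lambda+\xi$, $\ell$ and $\xi$. Let $T$ be the sum of the weights of $\mathsf D$, and choose $N\ge T$ with $CT/N\le\xi$.

\paragraph{Step 1. A model with total variation.} Let $X$ take values in $(\mathcal E\times\{0,1\})\cup\{*\}$. For $x\in\Omega$, let $F_x$ give the point $(e,x_e)$ probability equal to the weight of $e$ divided by $N$, for each $e\in\mathcal E$. Put the remaining mass on $*$. Then $d(F_x,F_{x'})=\mathsf D(x,x')/N$.

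Let $\epsilon=(z,X)$, with a latent class $z\in M$, have an unrestricted distribution. Let $A=\{\delta_z\otimes F_z:z\in M\}$. Assumption \ref{as:main} holds by Lemma \ref{lem:metrics}(1), and $a(F_x)=\mathsf D(x,M)/N$. For each $1$-Lipschitz $f:M\to\mathbb R$, the parameter $\theta_f=E[f(z)]/N$ is point identified under $A$, with $L\le1$ and $\kappa_{\theta_f}\le T/N$.

Let $\tilde A$ be the extension in Definition \ref{def:attain}. Let $\Phi(x)$ be the closed convex hull of the distributions of $z$ under the structures in $\tilde A(F_x)$. Then $\Phi(z)=\{\delta_z\}$ on $M$. By Kantorovich duality and the minimax theorem, the Hausdorff distance between compact convex sets $K,K'\subseteq\mathcal P(M)$ is
\[
\sup_{f\ 1\text{-Lipschitz}}\Big|\max_{\mu\in K}\int f\,d\mu-\max_{\mu\in K'}\int f\,d\mu\Big| .
\]
Likewise, the diameter of $K$ is the largest width of the range of $\int f\,d\mu$ over $K$. Hence $\Phi$ is $(\Lambda+\xi)$-Lipschitz, and $\operatorname{diam}\Phi(x)\le(w+\xi)\mathsf D(x,M)$. Apply Lemma \ref{lem:main} and let $\xi\downarrow0$:
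\begin{equation}\label{eq:dual}
w\ge4q(\Lambda,\ell)-2\qquad\text{for every }\ell\in(0,1)\text{ with }q(\Lambda,\ell)>1 .
\end{equation}

\paragraph{Step 2. A convex model.} Let $\epsilon=(z,X)\in M\times\Omega$ have an unrestricted distribution, and let $A$ state that $X=z$ almost surely. Use the ground metrics $\mathsf D(x,x')$ for $X$ and $\mathsf D(x,x')+N\,1\{z\ne z'\}$ for $\epsilon$. Lemma \ref{lem:metrics}(1) applies with the map $\chi$ that leaves $z$ unchanged, and $\cF_A=\mathcal P(M)$ is closed. The parameters $\theta_f=E[f(z)]$ again have $L\le1$ and $\kappa_{\theta_f}\le T/N$. With $F_x=\delta_x$, the argument of Step 1 gives (\ref{eq:dual}).

\paragraph{Step 3. The frontier.} We have
\[
q(\Lambda,\ell)=\frac{1-\Lambda e^{-\ell}/2}{1-\ell}+\frac\Lambda2 .
\]
If $\Lambda<2e$, this tends to infinity as $\ell\uparrow1$, which contradicts (\ref{eq:dual}). If $\Lambda=2e$, it tends to $e-1>1$, so $w\ge4e-6=w(1)$. If $\Lambda>2e$, then $\Lambda=2e^\ell/\ell$ for some $\ell\in(0,1)$. At this $\ell$ we have $q=(e^\ell-1)/\ell>1$, and (\ref{eq:dual}) reads $w\ge w(\ell)$. \qed

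\medskip
In both models the distribution of $z$ is unrestricted given $F$. For a single $f$, one may therefore extend $\theta_f$ from $\cF_A$ with the same Lipschitz constant \citep{McShane}, truncate it to the range of $\theta_f$, and keep the structures with that value at each $F\notin\cF_A$. This justifies the remark after Corollary \ref{cor:lower}.

\subsection{Proofs of Corollaries \ref{cor:lower} and \ref{cor:ci}}

Two $K$-Lipschitz bounds that coincide on $\cF_A$ are at most $2Ka(F)$ apart. So a stability guarantee $\Lambda$ makes $(\Lambda,2\Lambda)$ attainable, and $\Lambda\ge2e$.

Extensions that preserve point identification meet the width requirement with $w=0$. By (\ref{eq:width}) with $r=a(F)$, the minimal deviation extension meets it with $w=2$. Since $w(\ell)>2$ for every $\ell>0$, neither is compatible with a finite $\Lambda$.

For Corollary \ref{cor:ci}, consider the event $d(\hat F,F)\le r_n$. On it, $F$ is one of the distributions $F'$, and every $F'$ is within $2r_n$ of $F$. Apply Theorem \ref{thm:upper}(3). \qed

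\section{Proofs in Sections 3 and 4}

\subsection{Proof of Proposition \ref{prop:late}}

To move $\epsilon$ to an observation $(y,t,z)$, set $Z=z$, $D(z)=t$ and $Y(t)=y$. This map satisfies Lemma \ref{lem:metrics}(1). Let
\[
P_t=Pr(Y\in\cdot\,,D=t|Z=1),\qquad Q_t=Pr(Y\in\cdot\,,D=t|Z=0),\qquad p=Pr(Z=1).
\]
Under $A$, the always-takers' $Y(1)$ has subdistribution $Q_1$ and the never-takers' $Y(0)$ has subdistribution $P_0$. The compliers' $Y(1)$ and $Y(0)$ have subdistributions $P_1-Q_1$ and $Q_0-P_0$. Conversely, any joint distributions with these marginals define an element of $A(F)$ \citep{Kitagawa}. So $\cF_A=\{P_1\ge Q_1,\ Q_0\ge P_0\}$, which is closed.

1. After adding a constant, $0\le h\le1$. For each compliance type, average $h$ over $Z$ with weights $p,1-p$. Call the results $h_{at},h_{nt},h_{co}$. Then
\[
\up_A(F)=\int\max_{y_0}h_{at}\,dQ_1+\int\max_{y_1}h_{nt}\,dP_0+\max_\pi\int h_{co}\,d\pi,
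\]
where $\pi$ couples $Q_0-P_0$ and $P_1-Q_1$. By Kantorovich duality the last term is the infimum of $\int f_0\,d(Q_0-P_0)+\int f_1\,d(P_1-Q_1)$ over $f_0(y_0)+f_1(y_1)\ge h_{co}(y_0,y_1)$. Replacing each function in turn by the smallest feasible one, and normalizing $\min f_0=0$, shows that both may be taken $1$-Lipschitz with values in $[0,1]$.

Let $F,F'\in\cF_A$ and $\delta=d(F,F')$. Then $|p-p'|\le\delta$, so changing the weights changes the display by at most $\delta$. For a $1$-Lipschitz $f:[0,1]\to[0,1]$, the function $f(Y)1\{D=t,Z=z\}$ is $1$-Lipschitz. Hence the integral of $f$ against any $P_t$ or $Q_t$ changes by at most $2\delta/p_0$. There are six such integrals, so $L\le1+12/p_0\le13/p_0$. The same holds for $-h$. Theorem \ref{thm:upper}(3) gives the constant $2e(13/p_0+1)+1\le74/p_0$.

2. Let $b\in[-1,1]$ be the upper bound on LATE at $F'$. The function $h=(Y(1)-Y(0)-b)1\{D(1)>D(0)\}$ is $2$-Lipschitz, and $E_sh\le0$ on $\tilde A_1(F')$. By part 1, $E_sh\le148\,d(F,F')/p_0$ on $\tilde A_1(F)$. Divide by the complier share, which is at least $\eta$. Exchanging $F$ and $F'$, and changing signs, gives the other inequalities.

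3. Let $G=\hat F-F$, and let $f$ be $1$-Lipschitz with values in $[0,1]$. Integration by parts on each of the four cells $(t,z)$ gives
\[
\int f\,dG\le\sum_{t,z}\Big(|G([0,1],t,z)|+\int_0^1|G([0,y],t,z)|\,dy\Big).
\]
By duality, $E\,d(\hat F,F)\le2\sum_{t,z}\sqrt{Pr(D=t,Z=z)/n}\le4/\sqrt n$. One observation changes $d(\hat F,F)$ by at most $1/n$. The bounded differences inequality gives the stated $r_n$. \qed

\subsection{Proof of Proposition \ref{prop:roy}}

Conditions (i) and (ii) of Assumption \ref{as:main} follow from Lemma \ref{lem:metrics}(1), applied given each value of $Z$. The parameter is linear because $Pr(Z=1)$ is fixed on $\cS(F)$. Under $A$ we have $\Delta=0$, and $\Delta$ is $2$-Lipschitz. So $a(F)\ge\Delta/2$.

Fix $r\ge\Delta/2$. A worker with $Y(1)=1$ and $Y=0$ has $(Y(1),Y(0),D)=(1,0,0)$. This type is excluded by $A$. If $m(s)\le r$, its probability given $Z=1$ is therefore at most $t=\min\{r,f\}$. Thus
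\[
Pr(Y=1,D=1|Z=1)\le\theta(s)\le Pr(Y=1|Z=1)+t .
\]

To attain the upper bound, set every unobserved potential outcome to $0$, with two exceptions when $Z=1$. Set it to $1$ for workers with $Y=1$, and for a conditional mass $t$ of the workers with $Y=D=0$. Call this structure $s$.

Now modify $s$. Given $Z=1$, set $Y(0)=Y(1)=1$ for a mass $\max\{t,\Delta/2\}$ of the workers with $Y=0$, including the mass $t$ above. Given $Z=0$, set $Y(0)=Y(1)=0$ for a mass $\Delta/2$ of the workers with $Y=1$. These masses are available because $Pr(Y=0|Z=1)\ge\Delta$ and $Pr(Y=1|Z=0)\ge\Delta$.

In the modified structure everyone chooses a best sector. No worker with $Z=0$ has $Y(0)=Y(1)=1$, and the probability of $Y(0)=Y(1)=0$ is no larger given $Z=1$ than given $Z=0$. So it belongs to $A$, and $m(s)\le r$.

For the lower bound, set every unobserved potential outcome to $0$ and use the same modification with $t=0$. Taking $r=\Delta/2$ shows that $a(F)=\Delta/2$ and that $\cF_A=\{\Delta=0\}$ is closed. The case $r=\Delta=0$ gives the bounds on $\cF_A$, and (\ref{eq:formula}) gives them elsewhere. \qed

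\end{document}
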